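# Sharp Error Exponents for Decentralized Clustering by Networked Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that an agent in a multi-task network misjudges which of its neighbors share its model. Khawatmi, Sayed and Zoubir introduced a scheme that merges clustering with learning. Using Gaussian and independence approximations, they bounded its error probabilities by $O((1-\nu)e^{-c/\mu})$, where $\mu$ is the step-size and $\nu$ is a forgetting factor. We remove both approximations and show that the errors also decay exponentially in the memory $1/(1-\nu)$. We determine the exact worst-case exponent for sub-Gaussian noise, and for noise with only a moment of order $p>1$. We then replace the link-by-link test by a joint test over the neighborhood, with no additional communication. Under sub-Gaussian noise, its error exponent approaches the best that any strategy, even a centralized one, can attain for a given adaptation time.

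## 1. Introduction and Related Work

Agents in a multi-task network observe streaming data generated by several unknown models. Cooperation helps an agent only if its partners observe the same model, so these partners must be identified during learning. Rejecting a useful neighbor is an error of type I, and accepting a misleading one is an error of type II.

One approach adapts the combination weights [3]. Zhao and Sayed [2] instead compare the iterates of two neighbors and run a second recursion for learning. Khawatmi, Sayed and Zoubir [1] merge the two tasks. Each neighbor's iterate is compared with the agent's fused estimate, and the outcomes are smoothed with a forgetting factor $\nu$. Both [1] and [2] arrive at error probabilities $O(e^{-c/\mu})$ by applying Gaussian tail bounds to iterates that are only approximately Gaussian. The analysis in [1] also treats successive tests as independent, and obtains from the smoothing a factor of order $1-\nu$.

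Exact exponents in $1/\mu$ are available for adaptive detection and social learning [4], [5], where the candidate hypotheses are specified in advance. The trade-off between errors and adaptation for two known hypotheses is studied in [6], and clustering for online mean estimation in [7]. For a single stochastic-gradient recursion, large deviations are treated in [8], concentration in [9], and heavy tails in [10]. These results do not cover the scheme of [1], whose decisions depend on a long stretch of the trajectory and feed back into later tests. To our knowledge, the bounds of [1], [2] have not been sharpened for these schemes.

Let $T$ be the memory of the smoothing, which is proportional to $1/(1-\nu)$ as $\nu\to1$. Let $\tau$ be the strong convexity constant, $\sigma$ the noise level and $\delta$ the separation between models. Let $m$ be the number of agents in a neighborhood that share the model of its center. We establish three results.

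1. **Exponential gain from smoothing (Theorem 1).** Up to a factor $1-o(1)$ in the exponent, the error probability of the scheme of [1] is of order at most
$$
\exp\Big[-\frac{\tau R^2}{\sigma^2}\Big(\frac1\mu+\frac{\tau T}{2}\Big)\Big]\qquad\text{or}\qquad \mu^{p-1}e^{-p\tau\mu T}.
$$
The first bound holds for sub-Gaussian noise, with an explicit radius $R$. The second needs only a moment of order $p>1$. Both hold uniformly in $\nu$, for general strongly convex risks and dependent noise. They require a smaller test threshold than [1] allows, and we show that this restriction is needed.

2. **Matching lower bounds (Theorem 2).** Both exponents are exact in the worst case. In particular, under the fourth-moment assumption of [1], the rate $e^{-c/\mu}$ can fail for fixed $\nu$. It is guaranteed precisely when $T$ is at least of order $\mu^{-2}$.

3. **An optimal test (Theorems 1 and 3).** For $m\ge2$, a joint test raises $R^2$ arbitrarily close to $(1-1/m)\delta^2$. The best values for the tests of [2] and [1] are $\delta^2/8$ and at most $0.27\delta^2$. The joint test also attains the minimax exponent among all strategies with a given long adaptation time.

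Several ingredients are classical. Bounding occupation times by drift conditions is due to Hajek [11]. The factor $1/\mu+\tau T/2$ is the cost of keeping an Ornstein–Uhlenbeck process at a high level; see [12]. Withholding a decision on ambiguous evidence goes back to erasure decoding [13]. Our converse is a change of measure in the style of [14], [15]. Gains from pooling several streams are familiar from outlier testing and bandit clustering [16], [17].

Section 2 describes the model and Section 3 the two tests. Section 4 studies the errors of the iterates, and Section 5 derives the error probabilities. Section 6 treats networks whose models change.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $u_+=\max\{u,0\}$, and $Q(\cdot)$ for the standard Gaussian tail. The letters $K,c$ denote positive constants that may change from line to line. Unless stated otherwise, these constants and the meaning of "small $\mu$" depend only on the fixed numerical parameters in the statement at hand. They never depend on $\nu$.

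## 2. Network and Data Model

### 2.1 Network Overview

Each agent $\ell$ has a risk $J_\ell:\mathbb R^M\to\mathbb R$ with minimizer $w_\ell^\circ$, called its model. Distinct models are at distance at least $\delta>0$. We fix an agent $k$ with neighborhood $\mathcal N_k\ni k$, and set
$$
n=|\mathcal N_k|\ge2,\qquad S=\{\ell\in\mathcal N_k:w^\circ_\ell=w_k^\circ\},\qquad m=|S|.
$$
The agent knows neither $S$ nor $m$.

### 2.2 Data Model

As in [1], each agent runs the recursion
$$
\psi_{\ell,i}=\psi_{\ell,i-1}-\mu\big[\nabla J_\ell(\psi_{\ell,i-1})+s_{\ell,i}\big],\qquad \psi_{\ell,-1}=0, \tag{1}
$$
where $s_{\ell,i}$ is the gradient noise. Unequal step-sizes in fixed ratios are covered by rescaling the risks. We stack the errors and noises over the neighborhood into vectors of dimension $d=nM$:
$$
x_i=\mathrm{col}\{w_\ell^\circ-\psi_{\ell,i}\}_{\ell\in\mathcal N_k},\qquad s_i=\mathrm{col}\{s_{\ell,i}\}_{\ell\in\mathcal N_k}.
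$$
The block of $x_i$ belonging to agent $\ell$ is $x_{\ell,i}$.

### 2.3 Assumptions

The risks are twice differentiable, with $\tau I\le\nabla^2J_\ell\le\zeta I$ and $\tau>0$. We put $h=\mu\tau$. Let $\mathbb E_{i-1}$ denote expectation given the history of the network up to time $i-1$. We assume $\mathbb E_{i-1}s_i=0$, together with one of the following conditions.

- **(M)** For some $p>1$, $\ \mathbb E_{i-1}\|s_i\|^p\le\sigma^p(1+\|x_{i-1}\|)^p$.
- **(E)** $\mathbb E_{i-1}\exp\big[\|s_i\|/(\sigma(1+\|x_{i-1}\|))\big]\le2$.
- **(G)** $\mathbb E_{i-1}\exp(v^\top s_i)\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^d$.

The assumptions of [1] imply (M) with $p=4$. Condition (E) covers linear regression, the example simulated in [1], when the regressors and measurement noise are sub-Gaussian and i.i.d. over time.

In the *Gaussian model*, agents observe independent samples $z_{\ell,i}\sim\mathbb N(w_\ell^\circ,\sigma^2\tau^{-2}I)$ and use the loss $\frac\tau2\|w-z\|^2$. Then $x_i=(1-h)x_{i-1}+\mu s_i$ with i.i.d. $s_i\sim\mathbb N(0,\sigma^2I)$, so (G) holds.

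## 3. Clustering Scheme

For each neighbor $\ell\ne k$, agent $k$ computes a test outcome $b_{\ell k}(i)\in\{0,1\}$, a trust level $f_{\ell k}(i)$ and a decision $e_{\ell k}(i)$. The parameters are $\nu,\gamma\in(0,1)$ and a threshold $\alpha=r^2>0$.

The *integrated test* of [1] is
$$
b_{\ell k}(i)=\mathbb 1\{\|\psi_{\ell,i}-w_{k,i-1}\|\le r\}, \tag{2}
$$
where $w_{k,i-1}$ is the fused estimate defined below.

We also introduce a *joint test*, for $r<\delta/2$. Call time $i$ *clear* if none of the distances $\|\psi_{\ell,i}-\psi_{k,i}\|$, $\ell\in\mathcal N_k$, lies in $(r,\delta-r)$. Set
$$
b_{\ell k}(i)=\begin{cases}\mathbb 1\{\|\psi_{\ell,i}-\psi_{k,i}\|\le r\},& \text{if } i\text{ is clear},\\ e_{\ell k}(i-1),&\text{otherwise.}\end{cases} \tag{3}
$$
Thus one ambiguous neighbor makes the agent repeat all its current decisions. This test needs a valid lower bound $\delta$ on the separation.

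**Algorithm 1.** Start from $f_{\ell k}(-1)=e_{\ell k}(-1)=0$ and $w_{k,-1}=0$. At each time $i\ge0$:

1. Update $\psi_{k,i}$ by (1) and receive the iterates of the neighbors.
2. Compute each $b_{\ell k}(i)$ by (2), or each by (3).
3. Set $f_{\ell k}(i)=\nu f_{\ell k}(i-1)+(1-\nu)b_{\ell k}(i)$ and $e_{\ell k}(i)=\mathbb 1\{f_{\ell k}(i)\ge\gamma\}$.
4. Form a convex combination $w_{k,i}=\sum_\ell a_{\ell k}(i)\psi_{\ell,i}$ over $k$ and the neighbors with $e_{\ell k}(i)=1$.

With test (2), this is the algorithm of [1]. We assume $a_{kk}(i)\ge a>0$. For *uniform weights*, which are equal on $k$ and the accepted neighbors, we may take $a=1/n$.

A test or decision on $\ell$ is *correct* if it equals $\mathbb 1\{\ell\in S\}$. We study
$$
P_e=\limsup_{i\to\infty}\ \Pr(\text{some decision of agent $k$ at time $i$ is wrong}),
$$
which bounds the steady-state probabilities of both error types. Define
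$$
\gamma_*=\max\{\gamma,1-\gamma\},\qquad D=\frac1{\log(1/\nu)},\qquad T=D\log\frac1{\gamma_*}.
$$
For $\gamma=1/2$, the value used in the simulations of [1], $T$ is the half-life of the trust level.

Each test has a *radius* $R$. For the integrated test,
$$
R=\min\Big\{\frac r{\chi_1},\frac{\delta-r}{\chi_2}\Big\}, \tag{4}
$$
with $\chi_1=\sqrt{1-1/m}$ and $\chi_2=\sqrt{1+1/m}$ for uniform weights, and $\chi_1=\chi_2=\sqrt2$ otherwise. The first term is omitted if $m=1$. For the joint test,
$$
R=(\delta-2r)\sqrt{\lambda_m},\qquad \lambda_m=\max\Big\{\frac12,\,1-\frac1m\Big\}. \tag{5}
$$

## 4. Analysis of the Iterates

### 4.1 Error Dynamics

For $\mu\zeta\le1$, the mean-value theorem gives $x_i=y_i+\mu s_i$, where $y_i$ is known at time $i-1$ and
$$
\|y_i\|\le(1-h)\|x_{i-1}\|,\qquad\|y_i-x_{i-1}\|\le\mu\zeta\|x_{i-1}\|. \tag{6}
$$
Test (2) involves two consecutive times. We therefore measure the error by
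$$
\rho_i=\|x_i\|+3\|x_i-x_{i-1}\|\ \ge\ \max\{\|x_i\|,\|x_{i-1}\|\}.
$$
Throughout this section, $R>0$ is arbitrary.

**Lemma 1.** *Fix $R>0$ and $\varepsilon\in(0,1)$. For small $\mu$ there is an adapted process $V_i\ge0$ such that $V_i\ge1$ whenever $\rho_i\ge R$, and*
$$
\mathbb E_{i-1}V_i\le e^{-\kappa\mathbb 1\{V_{i-1}\ge1\}}V_{i-1}+\beta,\qquad\limsup_i\mathbb EV_i\le K\beta/\mu. \tag{7}
$$
*The parameters are as follows.*

| Condition | $\kappa$ | $\beta$ |
|---|---|---|
| (M) | $(1-\varepsilon)p\tau\mu$ | $K\mu^p$ |
| (E) | $c$ | $e^{-c/\mu}$ |
| (G) | $(1-\varepsilon)\tau^2R^2/(2\sigma^2)$ | $\exp[-(1-\varepsilon)\tau R^2/(\sigma^2\mu)]$ |

*Proof.* We choose $R'<R$ and construct $\Phi\ge0$ with $\Phi(x)\ge1$ for $\|x\|\ge R'$, such that $\Phi_i=\Phi(x_i)$ satisfies
$$
\mathbb E_{i-1}\Phi_i\le
\begin{cases}e^{-\kappa}\Phi_{i-1}+\beta/2,&\text{if }\Phi_{i-1}\ge1,\\ e^{-c\mu}\Phi_{i-1}+\beta/2,&\text{always.}\end{cases} \tag{8}
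$$

*Condition (M).* Take $R'=R/2$ and $\varrho=R'/2$. Let $\phi(x)=(\|x\|-\varrho)_+$ and $\Phi=(\phi/\varrho)^p$. Put $u=\phi(x_{i-1})$ and $u'=\phi(y_i)$. By (6), $u'\le((1-h)u-h\varrho)_+$.

Let $v$ be $y_i$ minus its projection onto the ball of radius $\varrho$. Then $\|v\|=u'$ and $\phi(x_i)\le\|v+\mu s_i\|$. We use the standard inequality
$$
\|v+z\|^p\le\|v\|^p+p\|v\|^{p-2}v^\top z+K\|z\|^p+K\mathbb 1_{\{p>2\}}\|v\|^{p-2}\|z\|^2,
$$
whose linear term is zero at $v=0$. Since $1+\|x_{i-1}\|\le K(1+u)$, it gives
$$
\mathbb E_{i-1}\phi(x_i)^p\le u'^p+K\mu^p(1+u^p)+K\mathbb 1_{\{p>2\}}\mu^2u'^{\,p-2}(1+u^2).
$$
For $p>2$, the term $K\mu^2u'^{\,p-2}$ is at most $h\varrho u'^{\,p-1}$ if $u'\ge K\mu/(\tau\varrho)$, and is $O(\mu^p)$ otherwise. Moreover $u'^p+h\varrho u'^{\,p-1}\le(1-h)^pu^p$. Hence, for every $p>1$,
$$
\mathbb E_{i-1}\phi(x_i)^p\le\big[(1-h)^p+K\mu^{\min\{p,2\}}\big]u^p+K\mu^p.
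$$
The bracket is at most $e^{-\kappa}$ for small $\mu$, which proves (8).

*Condition (E).* Take $R'=R/2$ and $\phi(x)=(1+\|x\|^2)^{1/2}$, and define
$$
\xi=\frac{\phi(x_i)-\phi(x_{i-1})}{\mu\,\phi(x_{i-1})}.
$$
Since $\phi$ is 1-Lipschitz, $|\xi|\le\zeta+\sqrt2\|s_i\|/(1+\|x_{i-1}\|)$. So $\xi$ has a uniformly bounded conditional exponential moment. Also $\mathbb E_{i-1}\|x_i\|^2\le(1-h)\|x_{i-1}\|^2+K\mu^2\phi(x_{i-1})^2$, and Jensen's inequality gives
$$
\mathbb E_{i-1}\xi\le-\frac{\tau\|x_{i-1}\|^2}{2\phi(x_{i-1})^2}+K\mu.
$$
For small $\omega>0$ we have $\mathbb E_{i-1}e^{\omega\xi}\le1+\omega\mathbb E_{i-1}\xi+K\omega^2$. We can therefore fix $\omega$ so that, for small $\mu$, this expectation is always at most 2, and is at most $e^{-c}$ when $\|x_{i-1}\|\ge R'/2$.

Let $\Phi(x)=[\phi(x)/(1+R'^2)^{1/2}]^{\omega/\mu}$. Then $\Phi_i=\Phi_{i-1}(1+\mu\xi)^{\omega/\mu}\le\Phi_{i-1}e^{\omega\xi}$, and $\Phi(x)\le e^{-c/\mu}$ for $\|x\|\le R'/2$. This proves (8).

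*Condition (G).* Choose $R'<R$ and $\theta\in(1/2,1)$ with $\theta^2R'^2>(1-\varepsilon)R^2$. Put
$$
Z(x)=\exp\frac{\tau(\|x\|^2-R'^2)}{\mu\sigma^2},\qquad\Phi=\min\{Z^{1/2},Z^\theta\}.
$$
For a standard Gaussian vector $g$ we have $e^{\omega\|z\|^2}=\mathbb E_ge^{\sqrt{2\omega}\,g^\top z}$. Applying (G) inside this expectation gives, for $2\omega\mu^2\sigma^2<1$,
$$
\mathbb E_{i-1}e^{\omega\|x_i\|^2}\le(1-2\omega\mu^2\sigma^2)^{-d/2}\exp\frac{\omega\|y_i\|^2}{1-2\omega\mu^2\sigma^2}.
$$
Take $\omega=\vartheta\tau/(\mu\sigma^2)$ with $\vartheta\in\{1/2,\theta\}$, so that $2\omega\mu^2\sigma^2=2\vartheta h$. For small $h$,
$$
\frac{(1-h)^2}{1-2\vartheta h}\le1-h(2-2\vartheta-h),\qquad(1-2\vartheta h)^{-d/2}\le e^{2dh}.
$$
Consequently,
$$
\mathbb E_{i-1}Z(x_i)^\vartheta\le Z(x_{i-1})^\vartheta\exp\Big[2dh-\vartheta(2-2\vartheta-h)\frac{\tau^2\|x_{i-1}\|^2}{\sigma^2}\Big]. \tag{9}
$$
If $\|x_{i-1}\|\ge R'$, then $\Phi_{i-1}=Z(x_{i-1})^{1/2}$, and (9) with $\vartheta=1/2$ gives the factor $e^{-\kappa}$.

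Otherwise $\Phi_{i-1}=Z(x_{i-1})^\theta<1$, and we use $\vartheta=\theta$. If $\|x_{i-1}\|^2\ge(1-\theta)R'^2$, the factor in (9) is at most $e^{-c}$. If not, the right side of (9) is at most $\exp[2dh-\theta^2\tau R'^2/(\mu\sigma^2)]\le\beta/2$. This proves (8).

*Large increments.* Put $\eta=\min\{1/4,\,(R-R')/(12(1+R'))\}$ and
$$
G_i=\{\mu\|s_i\|>\eta(1+\|x_{i-1}\|)\}.
$$
The conditional probability of $G_i$ is at most $K\mu^p$, $Ke^{-c/\mu}$ and $Ke^{-c/\mu^2}$ in the three cases. After adjusting constants, it is at most $e^{-\kappa}\beta/2$.

Outside $G_i$, and for $\mu\zeta\le\eta$, we have $\|x_i-x_{i-1}\|\le2\eta(1+\|x_{i-1}\|)$. Hence $\|x_i-x_{i-1}\|\le4\eta(1+\|x_i\|)$, and so $\|x_i\|<R'$ implies $\rho_i<R$. Therefore
$$
V_i=\Phi_i+e^\kappa\mathbb 1_{G_i}
$$
is at least 1 whenever $\rho_i\ge R$.

The drift bound in (7) follows directly from (8), except when $\Phi_{i-1}<1$ and $G_{i-1}$ occurs. In that case $\mathbb E_{i-1}V_i\le1+\beta\le e^{-\kappa}V_{i-1}+\beta$. Iterating the second line of (8) gives the bound on $\limsup_i\mathbb EV_i$. ∎

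### 4.2 Occupation Times

For a set $I$ of times, let $U_R(I)=|\{j\in I:\rho_j\ge R\}|$. Define
$$
\Pi_\varepsilon(R,t)=\begin{cases}
\mu^{p-1}\exp[-(1-\varepsilon)p\tau\mu t]&\text{under (M)},\\[2pt]
\exp[-c_R(1/\mu+t)]&\text{under (E)},\\[2pt]
\exp\big[-(1-\varepsilon)\frac{\tau R^2}{\sigma^2}\big(\frac1\mu+\frac{\tau t}2\big)\big]&\text{under (G)}.
\end{cases}
$$

**Lemma 2.** *Fix $R>0$, $\varepsilon\in(0,1)$ and $L\ge1$. For small $\mu$, all $t>0$ and all positive integers $W\le L(t+1/\mu)$,*
$$
\limsup_{i\to\infty}\Pr\big(U_R((i-W,i])\ge t\big)\le K\,\Pi_\varepsilon(R,t).
$$
*The constant $c_R>0$ does not depend on $L$.*

*Proof.* We may assume $\varepsilon<1/4$. Take $V_i,\kappa,\beta$ from Lemma 1. For $u>0$, define $\kappa_u$ by $e^{-\kappa_u}=(e^{-\kappa}+u)/(1+u)$.

For $V\ge1$ we have $e^{-\kappa}V+u\le e^{-\kappa_u}(V+u)$. Since $e^{-\kappa_u}\ge u/(1+u)$, we also have $\beta\le(\beta/u)e^{-\kappa_u}(V+u)$. For $V<1$ we use $\beta\le(\beta/u)(V+u)$. Thus (7) gives
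$$
\mathbb E_{j-1}(V_j+u)\le(V_{j-1}+u)\exp\big[\beta/u-\kappa_u\mathbb 1\{V_{j-1}\ge1\}\big].
$$
With $i_0=i-W+1$, it follows that
$$
(V_j+u)\exp\Big[\kappa_u\sum_{j'=i_0}^{j-1}\mathbb 1\{V_{j'}\ge1\}-(j-i_0)\frac\beta u\Big],\qquad j\ge i_0,
$$
is a nonnegative supermartingale. If $U_R((i-W,i])\ge t$, consider the $\lceil t\rceil$-th time in the window at which $V_j\ge1$. At that time the supermartingale is at least $\exp[\kappa_u(\lceil t\rceil-1)-W\beta/u]$. The maximal inequality gives
$$
\Pr\big(U_R((i-W,i])\ge t\big)\le(\mathbb EV_{i_0}+u)\exp\big[W\beta/u-\kappa_u(\lceil t\rceil-1)\big]. \tag{10}
$$

In every case $\kappa$ is bounded and $\kappa\ge c'\mu$ for some $c'>0$. Choose $u=L\beta/(c'\varepsilon\mu)$. Then $W\beta/u\le\varepsilon\kappa t+c'\varepsilon$. Moreover $u\to0$ as $\mu\to0$, so
$$
\kappa_u\ge\kappa-u(e^\kappa-1)\ge(1-\varepsilon)\kappa
$$
for small $\mu$. The limit superior of (10) is therefore at most $K(\beta/\mu)e^{-(1-2\varepsilon)\kappa t}$.

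Under (E) and (G), the factor $1/\mu$ is absorbed by an arbitrarily small loss in the exponent of $\beta$. Renaming $\varepsilon$ completes the proof. ∎

## 5. Performance Analysis

### 5.1 The Test Variables

From now on, $R$ is the radius (4) or (5). The next lemma describes how correct decisions persist and how wrong ones are removed.

**Lemma 3.** *Use the integrated test with $r<a\delta$, or the joint test with $r<\delta/2$. Put $R_0=\min\{r,a\delta-r\}/2$ in the first case and $R_0=r/2$ in the second.*

*(i) If all decisions at time $i-1$ are correct and $\rho_i<R$, then all tests at time $i$ are correct.*

*(ii) The neighbors can be ordered as $\ell_1,\dots,\ell_{n-1}$ with the following property. If the decisions on $\ell_1,\dots,\ell_{j-1}$ at time $i-1$ are correct and $\rho_i<R_0$, then the test on $\ell_j$ at time $i$ is correct.*

*Proof for the integrated test.* In (i), the weights at time $i-1$ are supported on $S$. Hence
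$$
\psi_{\ell,i}-w_{k,i-1}=(w_\ell^\circ-w_k^\circ)-\sum_{\ell'}c_{\ell'}x_{\ell',i-1}-(x_{\ell,i}-x_{\ell,i-1}), \tag{11}
$$
where $c_{\ell'}=\mathbb 1\{\ell'=\ell\}-a_{\ell'k}(i-1)$. The coefficient vector has norm at most $\chi$, where $\chi=\chi_1$ for $\ell\in S$ and $\chi=\chi_2$ otherwise. Since $\chi\ge1/2$, the last two terms of (11) together have norm at most
$$
\chi\|x_i\|+(1+\chi)\|x_i-x_{i-1}\|\le\chi\rho_i.
$$
This is less than $r$ for $\ell\in S$, and less than $\delta-r$ otherwise. The test is correct in both cases.

For (ii), order the neighbors by decreasing $\Delta_j=\|w^\circ_{\ell_j}-w_k^\circ\|$. Suppose first that $\Delta_j>0$. The earlier neighbors are rejected, so every accepted model is within $\Delta_j$ of $w_k^\circ$. The self-weight is at least $a$, and therefore $\|w_{k,i-1}-w_k^\circ\|<(1-a)\Delta_j+R_0$. It follows that
$$
\|\psi_{\ell_j,i}-w_{k,i-1}\|>a\Delta_j-2R_0\ge r.
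$$
If $\Delta_j=0$, every neighbor outside $S$ is rejected, and the same distance is less than $2R_0\le r$.

*Proof for the joint test.* If $\|x_i\|<r/2$, then time $i$ is clear and all tests are correct. This gives (ii).

In (i), a time that is not clear repeats the correct decisions. Suppose that $i$ is clear and some test is wrong. We show that $\|x_i\|\ge R$, using the following fact. If two disjoint groups of $j$ and $j'$ agents satisfy $\|x_{\ell,i}\|+\|x_{\ell',i}\|\ge\delta-2r$ for every pair taken across the groups, then
$$
\|x_i\|^2\ge\frac{(\delta-2r)^2}{1/j+1/j'}. \tag{12}
$$
This is the Cauchy–Schwarz inequality applied to the smallest norm in each group.

If some member of $S$ fails the test, split $S$ into the agents within distance $r$ of $\psi_{k,i}$ and those at distance at least $\delta-r$. Iterates from different groups are at least $\delta-2r$ apart, while their models coincide. So (12) applies with $j+j'=m$, and gives $\|x_i\|^2\ge(\delta-2r)^2(1-1/m)$.

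Otherwise all of $S$ passes, and so does some $\ell\notin S$. The iterate of $\ell$ is within $2r$ of every iterate in $S$, while the models are at least $\delta$ apart. Now (12) applies to $S$ and $\{\ell\}$, and gives $\|x_i\|^2\ge(\delta-2r)^2m/(m+1)$.

The first case requires $m\ge2$, so in either case $\|x_i\|\ge R$. ∎

### 5.2 Smoothing Process

Define the *score* $q_\ell(i)$ as $f_{\ell k}(i)$ for $\ell\in S$, and as $1-f_{\ell k}(i)$ otherwise. A score above $\gamma_*$ implies a correct decision. The score obeys
$$
q_\ell(i)=\nu q_\ell(i-1)+(1-\nu)\mathbb 1\{\text{the test on $\ell$ at time $i$ is correct}\}.
$$
Suppose that $t$ tests on $\ell$ are wrong during $(i',i]$. Their total weight is at most $1-\nu^t$, the weight of the $t$ latest tests. Hence
$$
q_\ell(i)\ \ge\ \nu^t-\nu^{i-i'}(1-q_\ell(i'))\ \ge\ \nu^tq_\ell(i'). \tag{13}
$$

The next lemma holds for every sample path. It replaces the independence approximation of [1].

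**Lemma 4.** *Under the hypotheses of Lemma 3, for each $\varepsilon\in(0,1)$ there is $c_0\in(0,1)$, independent of $\nu$, with the following property. If $W\ge(1+T)/c_0$ and some decision at time $i\ge W$ is wrong, then the window $I=(i-W,i]$ satisfies*
$$
U_{R_0}(I)\ge c_0W\qquad\text{or}\qquad U_R(I)\ge(1-\varepsilon)T.
$$

*Proof.* Define $\eta>0$ by $1-2\eta=\gamma_*^\varepsilon$. Put $n_0=\lceil D\log(1/\eta)\rceil$ and $B=(n-1)n_0$. Call a block $(i_0,i_0+B]$ *quiet* if it contains at most $\eta D$ times with $\rho\ge R_0$.

We claim that in a quiet block
$$
q_{\ell_j}(i')\ge\gamma_*^\varepsilon>\gamma_*\qquad\text{for }i_0+jn_0\le i'\le i_0+B.
$$
Assume this for all smaller $j$. By Lemma 3(ii), at most $\eta D$ tests on $\ell_j$ are wrong during $(i_0+(j-1)n_0,\,i']$. Then (13) gives
$$
q_{\ell_j}(i')\ge\nu^{\eta D}-\nu^{n_0}\ge e^{-\eta}-\eta\ge1-2\eta,
$$
which proves the claim by induction.

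Suppose that $I$ contains a quiet block, ending at $i_1$. All scores at time $i_1$ are at least $\gamma_*^\varepsilon$. Let $i_2\le i$ be the first later time with a wrong decision, say on $\ell$. Let $t$ count the wrong tests on $\ell$ during $(i_1,i_2]$. By Lemma 3(i), $t\le U_R(I)$. By (13),
$$
\gamma_*\ge q_\ell(i_2)\ge\nu^t\gamma_*^\varepsilon,
$$
so $t\ge(1-\varepsilon)T$.

Suppose instead that $I$ contains no quiet block. If $W\ge B$, then $I$ contains at least $W/(2B)$ disjoint blocks, and each contributes at least $\max\{1,\eta D\}$ to $U_{R_0}(I)$. Since $B\le K\max\{1,\eta D\}$ and $B\le K(1+T)$, any sufficiently small $c_0$ has the required property. ∎

### 5.3 Error Probabilities

**Theorem 1.** *Run Algorithm 1 with the integrated test and $0<\alpha<a^2\delta^2$, or with the joint test and $0<\alpha<\delta^2/4$. Let $R$ be given by (4) or (5), respectively. For each $\varepsilon\in(0,1)$ there are $K,c,\mu_0>0$ such that, for all $\mu\le\mu_0$ and all $\nu\in(0,1)$,*
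$$
P_e\le K\cdot\begin{cases}
\mu^{p-1}\exp\big[-(1-\varepsilon)\,p\tau\mu T\big]&\text{under (M)},\\[4pt]
\exp\big[-c\,(1/\mu+T)\big]&\text{under (E)},\\[4pt]
\exp\Big[-(1-\varepsilon)\dfrac{\tau R^2}{\sigma^2}\Big(\dfrac1\mu+\dfrac{\tau T}2\Big)\Big]&\text{under (G)}.
\end{cases} \tag{14}
$$
*The constants depend only on $\varepsilon,n,M,\tau,\zeta,\sigma,p,\alpha,\delta,\gamma,a$.*

*Proof.* Take $W=\lceil L(T+1/\mu)\rceil$ with a constant $L\ge1/c_0$. Lemma 2 applies to both events in Lemma 4, and gives
$$
P_e\le K\,\Pi_\varepsilon(R_0,c_0W)+K\,\Pi_\varepsilon(R,(1-\varepsilon)T).
$$
We have $c_0W\ge c_0L(T+1/\mu)$. Under (M) and (G), we can therefore fix $L$, independently of $\mu$ and $\nu$, so that $\Pi_\varepsilon(R_0,c_0W)\le\Pi_\varepsilon(R,T)$. Under (E), the first term is at most $Ke^{-c_{R_0}(1/\mu+T)}$. The second term has the required form after renaming $\varepsilon$. ∎

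For fixed $\nu$, the last two lines of (14) establish the rate $e^{-c/\mu}$ rigorously. As $\nu\to1$, the factor $1-\nu$ of [1] improves to $e^{-c/(1-\nu)}$. The first line gives the rate $e^{-c/\mu}$ when $T\ge\mu^{-2}$, even for noise of infinite variance.

### 5.4 Lower Bounds

**Theorem 2.** *Use the integrated test with uniform weights, $\gamma=1/2$ and any $0<\alpha<\delta^2$.*

*(a) Consider the Gaussian model, with some neighbor's model at distance exactly $\delta$ from $w_k^\circ$. For each $\varepsilon>0$, all small $\mu$ and all $\nu$,*
$$
P_e\ge\exp\Big[-(1+\varepsilon)\frac{\tau R^2}{\sigma^2}\Big(\frac1\mu+\frac{\tau T}2\Big)\Big].
$$

*(b) Let $m\ge2$ and $p>1$, and fix the models. For all small $\mu$ and all $\nu$, there are quadratic risks and an i.i.d. noise satisfying (M) for which*
$$
P_e\ge c\,\mu^{p-1}(1-\tau\mu)^{pT}.
$$
*Here $c$ may depend on the models.*

*Proof.* Put $t=\lfloor T\rfloor+1$. Since $\nu^t<1/2$, a run of $t$ wrong tests on one neighbor ends in a wrong decision.

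(a) Choose a neighbor $\ell$ that realizes the minimum in (4). It is a member of $S\setminus\{k\}$ for the first term, and a neighbor at distance $\delta$ for the second. Let $\bar c$ be the coefficient vector in (11), and $\chi=\|\bar c\|$. Let $v$ be a unit vector, equal to $(w_\ell^\circ-w_k^\circ)/\delta$ in the second case. For a small $\varepsilon'>0$, set
$$
x^*=(1+\varepsilon')R\,(\bar c/\chi)\otimes v.
$$
Suppose that the decisions at time $j-1$ are correct and $x_{j-1}=x_j=x^*$. The norm of (11) is then $(1+\varepsilon')r>r$ in the first case, and $r-\varepsilon'(\delta-r)<r$ in the second. So the test on $\ell$ is wrong. By continuity, the same holds when $x_{j-1}$ and $x_j$ lie in a fixed small cube $x^*+[-\eta,\eta]^d$.

If $x_{i-t},\dots,x_i$ all lie in this cube, some decision during $[i-t,i]$ must therefore be wrong. Hence $(t+1)P_e$ is at least the limiting probability of this event.

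As $i\to\infty$, the vector $(x_{i-t},\dots,x_i)$ converges in law to a stationary Gaussian vector $X\sim\mathbb N(0,\Sigma)$. Each coordinate of $X$ has variance $\mu\sigma^2/(\tau(2-h))$. For $g=(x^*,\dots,x^*)$, the autoregressive form of the density gives
$$
\frac12g^\top\Sigma^{-1}g=\frac{\|x^*\|^2}2\Big(\frac{\tau(2-h)}{\mu\sigma^2}+\frac{t\tau^2}{\sigma^2}\Big)\le\frac{\tau\|x^*\|^2}{\sigma^2}\Big(\frac1\mu+\frac{\tau t}2\Big).
$$
Let $\mathcal C=[-\eta,\eta]^{d(t+1)}$. By the symmetry of $\mathcal C$,
$$
\Pr(X\in g+\mathcal C)=e^{-g^\top\Sigma^{-1}g/2}\,\mathbb E\big[\cosh(g^\top\Sigma^{-1}X)\mathbb 1_{\mathcal C}(X)\big]\ge e^{-g^\top\Sigma^{-1}g/2}\Pr(X\in\mathcal C).
$$
Šidák's inequality [18] states that a centered Gaussian vector satisfies $\Pr(|X_j|\le\eta\text{ for all }j)\ge\prod_j\Pr(|X_j|\le\eta)$. Each factor tends to one as $\mu\to0$. Thus $-\log\Pr(X\in\mathcal C)$ and $\log(t+1)$ are both $o(1/\mu+T)$, uniformly in $\nu$. This proves (a).

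(b) Give every agent the risk $\frac\tau2\|w-w^\circ\|^2$ centered at its own model. Let all noise coordinates be independent and uniform on $[-\sigma/(2\sqrt d),\sigma/(2\sqrt d)]$. At one neighbor $\ell\in S\setminus\{k\}$, add an independent noise $\xi_jv$. Here $v$ is a unit vector and the $\xi_j$ are i.i.d., centered, with $\mathbb E|\xi|^p\le(\sigma/2)^p$. Condition (M) holds.

Put $X_j=\mu\sum_{j'\le j}(1-h)^{j-j'}\xi_{j'}$. All other contributions to the iterates are bounded, and the weight on $\ell$ never exceeds $1/2$. Whatever the current decisions are, we therefore have
$$
\|\psi_{\ell,j}-w_{k,j-1}\|\ge|X_j|-\tfrac12|X_{j-1}|-K_1 \tag{15}
$$
for a constant $K_1$.

Fix a large $i$, and put $W=t+\lceil1/h\rceil$ and $Y_j=\mu(1-h)^{i-j}\xi_j$. For each $j_0$ with $t\le i-j_0<W$, consider the event
$$
|Y_{j_0}|\ge K_0,\qquad\sum_{j\le i,\ j\ne j_0}|Y_j|\le\sigma/\tau,
$$
where $K_0>5\sigma/\tau+3(K_1+r)$. These events are disjoint. The second condition is independent of the first, and has probability at least $1/2$ by Markov's inequality.

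On such an event, $(1-h)^{i-j}|X_j|$ is within $\sigma/\tau$ of $|Y_{j_0}|$ for $i-t\le j\le i$. For $h\le1/4$ and $i-t<j\le i$, the right side of (15) is then at least
$$
\frac{|Y_{j_0}|}3-\frac{5\sigma}{3\tau}-K_1>r.
$$
So the last $t$ tests on $\ell$ are wrong, and
$$
P_e\ge\frac1{2h}\Pr(|\xi|\ge A),\qquad A=\frac{K_0}{\mu(1-h)^W}. \tag{16}
$$
Finally, let $\xi=\pm A$ with total probability $(\sigma/(2A))^p$, and $\xi=0$ otherwise. Since $W\le T+2+1/h$, this proves (b). ∎

Inequality (16) also applies to a noise law that does not depend on $\mu$ or $\nu$. Take $p=4$ and a symmetric $\xi$ whose tail is of order $A^{-5}$. All assumptions of [1] hold, yet the probability of a type-I error is at least $c\mu^4(1-\tau\mu)^{5T}$. For fixed $\nu$ this is polynomial in $\mu$. It can be $O(e^{-c/\mu})$ only if $T$ is at least of order $\mu^{-2}$.

We can now compare the tests in the Gaussian model. Suppose that $m\ge2$ and that some neighbor is at distance $\delta$. Without prior cluster information, the test of [2] compares $\|\psi_{\ell,i}-\psi_{k,i}\|$ with $r$ and uses no smoothing. This difference is Gaussian with limiting covariance $2\mu\sigma^2I/(\tau(2-h))$. Its error exponent is thus $\tau R^2/(\sigma^2\mu)$ with $R^2=\min\{r,\delta-r\}^2/2$. Theorem 2(a) limits the integrated test at every threshold, and Theorem 1 covers the joint test. Optimizing over $r$ gives the following values.

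| Test | Best value of $R^2$ |
|---|---|
| Pairwise test [2] | $\delta^2/8$ |
| Integrated test [1], uniform weights | at most $\delta^2/(2+2\sqrt{1-m^{-2}})<0.27\,\delta^2$ |
| Joint test (3), as $r\to0$ | at least $(1-1/m)\,\delta^2$ |

This comparison is at equal step-size. Section 6 compares strategies at equal adaptation time.

### 5.5 Choice of the Threshold

For uniform weights, Theorem 1 requires $\alpha<\delta^2/n^2$ in the integrated test, whereas [1] allows any $\alpha<\delta^2$. The following example shows that the constant $1/n^2$ cannot be increased in general.

Let $M=1$ and $\delta/n<r<\delta$, and put $\eta=(r-\delta/n)/4$. Use the loss $\frac\tau2(w-z)^2$ with independent samples and any $h\in(0,1)$. Agent $k$ has model 0 and samples in $\{-\eta,\delta\}$ with mean zero. Its neighbors have model $\delta$ and equiprobable samples $\delta\pm\eta$.

We always have $\psi_{k,i}\in[-\eta,\delta]$. After a finite time, the other iterates stay in $[\delta-2\eta,\delta+2\eta]$. Almost surely, a long run of samples equal to $\delta$ keeps $\psi_{k,i}$ in the latter interval until all neighbors are accepted. From then on $|w_{k,i}-\delta|\le\delta/n+2\eta$, so every later test gives 1. The probability of a type-II error therefore tends to one, for every $\nu$ and $\gamma$.

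## 6. Tracking Application

A longer memory lowers the error but delays the response to a change of models. We now find the best possible trade-off under (G).

Fix the graph, the agent $k$, the constants $\tau,\zeta,\sigma,\delta$, and a bound $B_0\ge2\delta$. An *environment* consists of models of norm at most $B_0$, with risks and data satisfying Section 2 under (G). The number of clusters is unrestricted. A *strategy* is any rule, possibly randomized and centralized, that produces the decisions of agent $k$ from the data seen so far in the whole network.

A strategy has *adaptation time* $t$ if the following holds. Whenever one environment is replaced by another after a time $i_0$, the decisions at each time $i\ge i_0+t$ are all correct with probability at least $1/2$. Define
$$
P_m^*(t)=\inf_{\text{strategies with adaptation time }t}\ \ \sup_{\text{environments with }|S|=m}P_e.
$$

**Theorem 3.** *For every $1\le m\le n$,*
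$$
\lim_{t\to\infty}-\frac1t\log P_m^*(t)=\frac{\lambda_m\tau^2\delta^2}{2\sigma^2}. \tag{17}
$$
*Algorithm 1 with the joint test comes arbitrarily close to this exponent, with parameters that do not depend on $m$. A strategy that decides each link from the data of its two endpoints alone has exponent at most $\tau^2\delta^2/(4\sigma^2)$.*

*Proof. Achievability.* Fix $\varepsilon\in(0,1)$ and $r<\delta/2$. Take $\gamma=1/2$, and choose $\nu$ so that $T=(1-\varepsilon)t$. Choose $\eta>0$ with
$$
2^{-\eta/(1-\varepsilon)}-2^{-1/(1-\varepsilon)}>\tfrac12.
$$
Conditions (6) and (G) give $\mathbb E\|x_j\|^2\le(1-h)\mathbb E\|x_{j-1}\|^2+\mu^2d\sigma^2$. A change of environment moves the error vector by at most $2B_0\sqrt n$. With errors measured from the new models, we obtain
$$
\mathbb E\|x_j\|^2\le K(1-h)^{j-i_0}+\mu d\sigma^2/\tau,\qquad j\ge i_0.
$$
For $i\ge i_0+t$, the expected number of times $j\in(i-t,i]$ with $\|x_j\|\ge r/2$ is therefore at most
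$$
\frac4{r^2}\Big(\frac Kh+\frac{t\mu d\sigma^2}\tau\Big).
$$
Fix a sufficiently small $\mu\le\mu_0$. For all large $t$, this quantity is at most $\eta t/2$. With probability at least $1/2$ there are then at most $\eta t$ such times. At all other times every joint test is correct, so (13) gives $q_\ell(i)\ge\nu^{\eta t}-\nu^t>1/2$ for all $\ell$. The algorithm thus has adaptation time $t$.

The bound (14) is uniform over environments, and yields
$$
\liminf_{t\to\infty}-\frac1t\log P_m^*(t)\ge(1-\varepsilon)^2\,\frac{\lambda_m\tau^2(\delta-2r)^2}{2\sigma^2}.
$$
Now let $\varepsilon$ and $r$ tend to zero.

*Converse.* We use the Gaussian model and a unit vector $v$, and specify an old and a new environment. Agents not mentioned have model $2\delta v$ in both.

- If $m\ge2$, the old model of $S$ is 0. In the new environment, one neighbor $\ell\in S\setminus\{k\}$ has model $(1-1/m)\delta v$, and the other members of $S$ have model $-\delta v/m$.
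- If $m=1$, agent $k$ and a neighbor $\ell$ have old models $0$ and $\delta v$. Both have the new model $\delta v/2$.

All these environments respect the separation $\delta$. In each case the correct decision on $\ell$ changes, and the squared displacements of the models sum to $\lambda_m\delta^2$.

Let $\mathbb P_0$ be the law of the data up to time $i$ in the old environment. Let $\mathbb P_1$ be the law when the new environment takes over after time $i-t$. These Gaussian laws have the same covariance, and their means are at Mahalanobis distance $\tau\delta\sqrt{\lambda_mt}/\sigma$.

Consider the event that the decision on $\ell$ at time $i$ is correct for the new environment. It has probability at least $1/2$ under $\mathbb P_1$, and it is an error under $\mathbb P_0$. The Neyman–Pearson lemma gives
$$
P_e\ge Q\big(\tau\delta\sqrt{\lambda_mt}/\sigma\big).
$$
Since $-\log Q(u)\sim u^2/2$ as $u\to\infty$, this proves (17).

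Finally, suppose that the decision on $\ell$ uses only the data of $\ell$ and $k$. For $m\ge2$, move $\ell$ to $\delta v/2$ and the rest of $S$ to $-\delta v/2$. For $m=1$, keep the change above. The squared displacements of the two observed streams sum to $\delta^2/2$, so the same argument applies with $1/2$ in place of $\lambda_m$. ∎

For $m\ge3$, the joint test thus exceeds the exponent of every two-endpoint rule, by a factor approaching $2(1-1/m)$.

## 7. Conclusion

We bounded the error probabilities of integrated clustering and learning without Gaussian or independence approximations. The errors decay exponentially in the smoothing memory, and for uniform weights and $\gamma=1/2$ the exponents under (M) and (G) are exact in the worst case. A joint test over the neighborhood improves the sub-Gaussian exponent and is asymptotically minimax optimal for a given adaptation time. Optimality among all strategies is proved only under (G). Under (E) we obtained the order of the exponent, but not its constant.
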